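# Signed Synthetic Data with Near-Minimal Negativity from Locally Non-Negative Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Private reconstruction with local non-negativity returns marginals that are non-negative and agree on overlaps. A dataset with these marginals may need negative record weights. We ask how much negative weight is necessary.

For every workload of marginals of order at most $k$, we show that the worst-case negative mass, over all domain sizes, lies between $a-1$ and $2^{O(k)}(a-1)$. Here $a$ is the fractional number of acyclic workloads needed to cover the workload. The case $a=1$ is Vorob'ev's extension theorem. For all $k$-way marginals on $d$ attributes we find the sharp asymptotic value $2^{k-2}d^{k-1}/k!$, which is smaller by a factor of $2d$ than that of pseudoinverse reconstruction.

Given a cover, our signed datasets can be sampled efficiently regardless of treewidth. For pairwise workloads, assuming one-way functions, no efficient private mechanism improves on the linear dependence on $a$.

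## 1 Introduction

Differentially private mechanisms often publish a workload of marginals, while analysts often want records. A common pipeline measures noisy queries, reconstructs consistent marginals, and then looks for a dataset that matches them.

Mullins et al. [1] make the reconstruction step scalable using the residual basis of ResidualPlanner [2]. Their method GReM-LNN requires each workload marginal to be non-negative, as does the earlier relaxation of McKenna et al. [3]. It places no sign constraint on the underlying data vector and does not produce synthetic data. Some compromise is unavoidable, because accurate private synthetic data is hard to generate even for two-way marginals [4].

The data vector behind GReM-LNN is nevertheless a *signed* dataset, and signed records can be used to estimate averages such as losses and gradients. The variance of these estimates is controlled by the total absolute weight. This suggests a question: **if the marginals are locally non-negative, how negative must the data be?**

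We answer this question for every workload, up to a factor that depends only on the order of its marginals. For the standard workload of all $k$-way marginals we also determine the leading constant. The upper bounds come from a filter that keeps chosen residuals of a junction-tree model and cancels the others at constant cost. The lower bounds come from marginals defined on iterated graph covers. Finally, we show that for pairwise workloads the cost cannot in general be avoided by using a different efficient mechanism.

## 2 Preliminaries

Records lie in $\mathcal X=\prod_{i=1}^d\mathcal X_i$, where $|\mathcal X_i|=n_i$. A workload $\mathcal W$ is a family of non-empty subsets of $[d]$ whose union is $[d]$. Its order is $k=\max_{\gamma\in\mathcal W}|\gamma|\ge2$, and $\mathcal W^\downarrow$ is its downward closure. We write $u$ for the uniform distribution.

### 2.1 Marginals and residuals

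For $p\in\mathbb R^{\mathcal X}$, the $\tau$-marginal is $M_\tau p$. The $\tau$-residual is $R_\tau p=D_\tau M_\tau p$, where $D_\tau$ takes successive differences along each attribute in $\tau$. The $\gamma$-marginal and the residuals for $\tau\subseteq\gamma$ determine each other [1, 2].

Let $U_i$ be the stochastic matrix that replaces attribute $i$ by a uniform value. Then $R_\tau U_i=0$ if $i\in\tau$, and $R_\tau U_i=R_\tau$ otherwise. Writing $s^\tau=\prod_{i\in\tau}s_i$, it follows that

$$R_\tau Q_s=s^\tau R_\tau,\qquad\text{where } Q_s=\prod_{i=1}^d\big(s_iI+(1-s_i)U_i\big). \tag{1}$$

The matrix $Q_s$ is stochastic for $s\in[0,1]^d$.

### 2.2 Local non-negativity and lifts

A *local family* $\mu=(\mu_\tau)_{\tau\in\mathcal W^\downarrow}$ consists of probability vectors that are consistent under marginalization. Local families are exactly the nonzero feasible points of GReM-LNN, scaled to total count one. Put $\alpha_\tau=D_\tau\mu_\tau$.

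A *lift* of $\mu$ is a vector $p$ with $M_\gamma p=\mu_\gamma$ for all $\gamma\in\mathcal W$. Equivalently, $R_\tau p=\alpha_\tau$ for all $\tau\in\mathcal W^\downarrow$. Its negative mass is $\operatorname{neg}(p)=\sum_x\max(-p(x),0)$, so that $\|p\|_1=1+2\operatorname{neg}(p)$. Lifting is post-processing and has no privacy cost.

**Definition 1.** The *negativity* of a workload is
$$\nu(\mathcal W)=\sup_{\mathcal X,\,\mu}\ \min\{\operatorname{neg}(p): p\text{ is a lift of }\mu\},$$
where the supremum ranges over all finite domains and all local families.

### 2.3 Acyclic covers

Call $\mathcal A\subseteq\mathcal W^\downarrow$ *acyclic* if it is the family of all cliques, including $\emptyset$, of a chordal graph on $[d]$. The attributes can then be ordered so that the earlier neighbors $\operatorname{pa}(v)$ of each $v$ form a clique.

Sample each $x_v$ in this order from $\mu_{\operatorname{pa}(v)\cup\{v\}}$ conditioned on $x_{\operatorname{pa}(v)}$. The result is the junction-tree distribution $p_{\mathcal A}$, which has marginal $\mu_\tau$ for every $\tau\in\mathcal A$.

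**Definition 2.** A *cover* assigns weights $w_{\mathcal A}\ge0$ to acyclic families so that $\sum_{\mathcal A\ni\gamma}w_{\mathcal A}\ge1$ for all $\gamma\in\mathcal W$. The *acyclic cover number* $a(\mathcal W)$ is the least total weight of a cover.

For pairwise workloads this is fractional arboricity. By linear programming duality there are *dual weights* $y_\gamma\ge0$ on $\mathcal W$ that sum to $a(\mathcal W)$ and give every acyclic family weight at most one.

### 2.4 Existing lifts

Vorob'ev [5] proved that $\nu(\mathcal W)=0$ exactly when $\mathcal W^\downarrow$ is acyclic; see [6] for an integer version. Signed lifts always exist [7], and Gladkov et al. [8] give a linear formula for one. The least $\ell_1$ norm of a lift has been used for two-party non-signaling distributions as a lower bound on communication [9]. We know of no earlier determination of $\nu$ for general workloads.

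The recent synthesizer PRIME [10] fits non-negative weights to residual measurements, with a guarantee relative to the best non-negative fit. Fractional covers by tree-like structures are a known tool for approximating constraint satisfaction problems [11, 12].

The lift implicit in [1] is the pseudoinverse

$$\hat p=\sum_{\tau\in\mathcal W^\downarrow}R_\tau^+\alpha_\tau=\sum_{\sigma\in\mathcal W^\downarrow}\kappa_\sigma\,(\mu_\sigma\otimes u),\qquad \kappa_\sigma=\sum_{\tau\in\mathcal W^\downarrow,\ \tau\supseteq\sigma}(-1)^{|\tau\setminus\sigma|}. \tag{2}$$

Thus $\|\hat p\|_1\le\sum_\sigma|\kappa_\sigma|$, and in particular $\nu(\mathcal W)$ is finite. This bound is approached even when $\mu$ comes from a single record, since the distributions $\mu_\sigma\otimes u$ become mutually singular as all $n_i\to\infty$.

For all $k$-way marginals with $d>k$, (2) is the formula of [8] with uniform reference measures. In that case $|\kappa_\sigma|=\binom{d-|\sigma|-1}{k-|\sigma|}$, and the worst-case negative mass of $\hat p$ is asymptotic to $2^{k-1}d^k/k!$.

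## 3 Efficient Lifting from Acyclic Covers

In this section we build a lift from a cover and show that its negative mass has the optimal order.

**Filtering residuals.** The distribution $p_{\mathcal A}$ has the correct residuals on $\mathcal A$. It also has unwanted residuals elsewhere, so junction-tree models cannot simply be added together. The next lemma removes all unwanted workload residuals at a cost independent of $d$ and of the domain sizes. Let $B_k=k^212^k/2$.

**Lemma 1.** *Let $\mathcal A$ be acyclic. Let $c_\tau\in[-1,1]$ for non-empty $\tau\in\mathcal A$, and let $c_\tau=0$ for all other $\tau$. There is a vector $q$ with $\|q\|_1\le B_k$ and $R_\tau q=c_\tau\alpha_\tau$ for all $\tau\in\mathcal W^\downarrow$.*

The proof (Appendix A) takes a signed average of the distributions $Q_sp_{\mathcal A}$. It adapts the Riesz products used in the theory of Sidon sets [13].

> **Algorithm 1: Acyclic lift**
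>
> **Input:** local family $\mu$, cover $(w_{\mathcal A})$.
>
> 1. Set $m_\tau=\sum_{\mathcal A\ni\tau}w_{\mathcal A}$ for $\tau\in\mathcal W^\downarrow$.
> 2. For each $\mathcal A$, obtain $q_{\mathcal A}$ from Lemma 1 with $c_\tau=1/m_\tau$ for non-empty $\tau\in\mathcal A$.
> 3. Return $p=u+\sum_{\mathcal A}w_{\mathcal A}q_{\mathcal A}$.

**A general lower bound.** In the other direction, there are local families for which each record can match only an acyclic part of the workload. This gives a bound that allows test weights of either sign.

**Proposition 1.** *Let $(y_\tau)_{\tau\in\mathcal W^\downarrow}$ be real numbers with $|\sum_{\tau\in\mathcal A}y_\tau|\le1$ for every acyclic $\mathcal A$. Then*
$$1+2\nu(\mathcal W)\ge\Big|\sum_{\tau\in\mathcal W^\downarrow}y_\tau\Big|.$$

The construction (Appendix B) follows the idea of Otto's finite locally acyclic hypergraph covers [14]. It uses iterated mod-2 covers, a device familiar from constructive proofs of the Ribes–Zalesskiĭ theorem [15]. Our argument does not rely on either result.

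Combining the two directions gives our main theorem, proved in Appendices A and B.

**Theorem 1.** *Let $\mathcal W$ have order $k$ and let $a=a(\mathcal W)$. Then*
$$a-1\ \le\ \nu(\mathcal W)\ \le\ k^212^k\,(a-1).$$
*If $a<2$, then also $\nu(\mathcal W)\le(a-1)/(2-a)$, with equality when $\mathcal W$ is the edge set of a cycle.*

## 4 Applications

In this section we treat the workload of all $k$-way marginals, allow approximation and smaller domains, and study computation.

### 4.1 All $k$-way marginals

**Theorem 2.** *Let $\mathcal W$ consist of all $k$-subsets of $[d]$. Then $a(\mathcal W)=\frac1k\binom d{k-1}$ and, for fixed $k$,*
$$\nu(\mathcal W)=\big(1+O(1/d)\big)\,\frac{2^{k-2}\,d^{k-1}}{k!}.$$
*For $k=2$, we have $d/2-1\le\nu(\mathcal W)\le d/2$.*

The proof is in Appendix C. Here $\nu/(a-1)\to2^{k-2}$, so the factor in Theorem 1 must be exponential in $k$.

Table 1 summarizes the bounds. For all pairs of 14 attributes, the pseudoinverse can have negative mass arbitrarily close to 168, whereas 7 always suffices.

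| Workload | $a(\mathcal W)$ | Optimal lift | Pseudoinverse |
|---|---|---|---|
| Cycle on $d$ attributes | $d/(d-1)$ | $1/(d-2)$ | $d$ |
| All pairs | $d/2$ | between $d/2-1$ and $d/2$ | $d(d-2)$ |
| All $k$-way | $\frac1k\binom d{k-1}$ | $\sim2^{k-2}d^{k-1}/k!$ | $\sim2^{k-1}d^k/k!$ |

*Table 1: Worst-case negative mass.*

### 4.2 Approximate lifts and polynomial domains

Define $\nu_\eta$ like $\nu$, but allow any $p$ of total mass one with $\frac12\|M_\gamma p-\mu_\gamma\|_1\le\eta$ for all $\gamma\in\mathcal W$.

**Corollary 1.** *With $g=\max\{a(\mathcal W)(1-\eta)-1,\,0\}$, we have $g\le\nu_\eta(\mathcal W)\le k^212^kg$.*

Thus negative weights can always be avoided precisely when $\eta\ge1-1/a(\mathcal W)$.

Proposition 1 uses very large domains. Domains of polynomial size already force the same order of growth in $a(\mathcal W)$.

**Proposition 2.** *Every workload has a local family with $n_i\le(2|\mathcal W^\downarrow|^2)^{2^{k-1}}$ all of whose lifts satisfy $1+\operatorname{neg}(p)\ge a(\mathcal W)/\big(k(2^k+5)\big)^k$.*

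Both results are proved in Appendix C.

### 4.3 Computational complexity

Given a cover of weight $a$, Algorithm 1 expresses $p$ as $\sum_j\lambda_jp_j$, where $\Gamma=\sum_j|\lambda_j|\le1+B_ka$. Each $p_j$ is $u$ or has the form $Q_sp_{\mathcal A}$.

To produce $L$ signed records, repeatedly draw $j$ with probability $|\lambda_j|/\Gamma$, draw $x\sim p_j$, and give $x$ weight $\operatorname{sign}(\lambda_j)\Gamma/L$. For fixed $k$, each draw takes time polynomial in the size of the marginals and the cover.

The resulting vector $\tilde p$ is unbiased and satisfies $\mathbb E\|M_\gamma\tilde p-\mu_\gamma\|_2^2\le\Gamma^2/L$. More generally, $\langle f,\tilde p\rangle$ has variance at most $\Gamma^2/L$ whenever $|f|\le1$.

A pairwise workload can be partitioned into $\lceil a(\mathcal W)\rceil$ forests in polynomial time [16]. Gaussian measurement, GReM-LNN and Algorithm 1 therefore give an efficient private mechanism with $\|\tilde p\|_1=O(a(\mathcal W))$. It is accurate once the dataset has sufficiently large polynomial size. The next result shows that this dependence is optimal, even though the true dataset has no negative weights.

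**Theorem 3.** *Assume one-way functions exist. There is an absolute constant $b$ such that, for every fixed integer $\Delta\ge2$ and every polynomial $N=N(d)$, no polynomial-time $(1,\frac1{10N})$-differentially private mechanism solves the following problem with probability $2/3$.*

- *Input: a workload of order at most two with $a(\mathcal W)\le2\Delta$ and $n_i\le\Delta^{O(1)}$, and $N$ records with empirical distribution $p^*$.*
- *Output: a list $p$ of weighted records with $\|p\|_1\le\Delta/(2b)$ and $\|M_\gamma(p-p^*)\|_1\le1/2$ for all $\gamma\in\mathcal W$.*

The proof (Appendix D) extends the signature argument of Ullman and Vadhan [4] to signed data. It combines the parallel repetition method of Dinur and Steurer [17] with constraint subsampling as in [12].

## 5 Discussion

Local non-negativity bounds global negativity, and the bound is governed by the acyclic cover number. This number can be small when treewidth is large. For example, it is at most two for the edges of a planar grid.

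**Limitations.** Our results are worst-case, and we report no experiments. The sharp lower bounds from Proposition 1 use domains of tower size. Some growth of the domain is necessary: for binary attributes, Sidon-type inequalities [13] give negativity $O_k(d^{(k-1)/2})$. Algorithm 1 takes a cover as input, and we have supplied efficient covers only for pairwise and all-$k$-way workloads. Signed records are also unsuitable for software that requires non-negative weights.

**Future Work and Broader Impacts.** It remains to determine the joint dependence on the workload and the domain sizes, and the negativity of typical GReM-LNN outputs. Sampling noise from signed records has a larger relative effect on small groups, so their counts are best read from the reconstructed marginals.

## A Upper Bound Proofs

The classical inequalities of Bernstein and Chebyshev imply that a polynomial $g$ of degree at most $k$ satisfies
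$$|g'(0)|\le k\max_{[-1,1]}|g|,\qquad |g(3)|\le6^k\max_{[-1,1]}|g|.$$
By finite-dimensional duality, there are finitely supported signed measures $\beta_1,\beta_2$ on $[-1,1]$, depending only on $k$, with $\int g\,d\beta_1=g'(0)$ and $\int g\,d\beta_2=g(3)$ for all such $g$. Their total variations are at most $k$ and $6^k$, respectively.

**Proof of Lemma 1.** We construct a finitely supported signed measure $\omega$ on $[0,1]^d$, of total variation at most $B_k$, such that
$$\int s^\sigma\,d\omega=c_\sigma\qquad\text{whenever }|\sigma|\le k. \tag{3}$$
Then $q=\int Q_sp_{\mathcal A}\,d\omega(s)$ has norm at most $B_k$, and (1) gives $R_\tau q=c_\tau R_\tau p_{\mathcal A}$. This equals $c_\tau\alpha_\tau$ both on and off $\mathcal A$.

*Step 1: a measure on $[-1,1]^d$.* Since $|\operatorname{pa}(v)|\le k-1$, greedy coloring gives a proper $k$-coloring of the chordal graph. The *type* of a non-empty clique is its set of colors together with the color of its last vertex. There are at most $k2^{k-1}$ types.

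Fix a type, and call the vertices of its distinguished color *heads*. A head $v$ is the last vertex of at most one clique $\tau_v$ of this type, because the vertices of $\operatorname{pa}(v)$ have distinct colors. The set $\tau_v\setminus\{v\}$ contains no head.

For $\theta\in[-1,1]$, give each non-head $i$ an independent uniform sign $s_i$. For each head set
$$s_v=\theta\,c_{\tau_v}\,s^{\tau_v\setminus\{v\}},$$
or $s_v=0$ if $\tau_v$ does not exist.

If $\sigma$ contains $j$ heads, then $\mathbb E\,s^\sigma$ is a constant multiple of $\theta^j$. If it contains exactly one head $v$, this expectation is $\theta c_\sigma$ when $\sigma=\tau_v$ and zero otherwise. Integrating over $\theta$ against $\beta_1$ therefore gives moment $c_\sigma$ on cliques of the chosen type, and zero on every other set of size at most $k$. Summing over types gives a measure that satisfies (3) and has total variation at most $k^22^{k-1}$.

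*Step 2: moving to $[0,1]^d$.* For each atom $s$, define $s(t)_i=\frac12+\frac t3(s_i-\frac12)$. Then $s(3)=s$, and $s(t)\in[0,1]^d$ for $|t|\le1$. Replace the atom by the image of $\beta_2$ under $t\mapsto s(t)$, scaled by the atom's weight. Each $s(t)^\sigma$ has degree at most $k$ in $t$, so (3) is preserved. The total variation grows by a factor of at most $6^k$. ∎

**Proof of the upper bounds in Theorem 1.** Run Algorithm 1 on an optimal cover. Since $m_\tau\ge1$, Lemma 1 applies. The output has total mass one and residual $\sum_{\mathcal A\ni\tau}w_{\mathcal A}\alpha_\tau/m_\tau=\alpha_\tau$ for each non-empty $\tau$. It is therefore a lift, with negative mass at most $B_ka/2$. For $a\ge3/2$ this is at most $k^212^k(a-1)$.

Now suppose $a<2$, and put
$$p_0=\frac1a\sum_{\mathcal A}w_{\mathcal A}p_{\mathcal A}.$$
This is a probability distribution with $M_\tau p_0\ge\mu_\tau/a$ entrywise. If $a=1$, it is a lift. Otherwise $\mu'_\tau=(aM_\tau p_0-\mu_\tau)/(a-1)$ defines another local family.

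If $p'$ lifts $\mu'$, then $ap_0-(a-1)p'$ lifts $\mu$ and has negative mass at most $(a-1)(1+\operatorname{neg}(p'))$. Hence $\nu\le(a-1)(1+\nu)$. Since $\nu$ is finite, $\nu\le(a-1)/(2-a)$. This is at most $2(a-1)$ when $a\le3/2$, which covers the remaining case. ∎

## B Lower Bound Proofs

**A tower of graphs.** Let $G_0$ be the complete graph with vertex set $\mathcal W^\downarrow$. The vertices of $G_{t+1}$ are the pairs $(v,z)\in V(G_t)\times\mathbb F_2^{E(G_t)}$. For every edge $e=vv'$ of $G_t$ and every $z$, join $(v,z)$ to $(v',z+\mathbf 1_e)$. The map $(v,z)\mapsto v$ projects $G_{t+1}$ to $G_t$.

The *label* of a vertex is its image in $G_0$. By induction, the edges between any two distinct labels form a perfect matching. We use two facts about walks.

**(W1)** *If two walks in $G_{t+1}$ have the same endpoints, then the projected endpoints are joined by a walk using only edges common to both projected walks.*

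Indeed, the set of edges that a projected walk uses an odd number of times is the difference of the $z$-coordinates of the endpoints. It is thus the same for both walks. If the projected endpoints differ, they are the only odd-degree vertices of this edge set, so they lie in one component of it. If they coincide, take the trivial walk.

**(W2)** *A walk in the union of two subgraphs, from a vertex of the first to a vertex of the second, visits a vertex of both.*

To see this, take the last vertex of the walk that lies in the first subgraph.

**The local family.** Fix a height $T$. Let $\mathcal X_i$ be the set of connected components of the subgraph of $G_T$ induced by the vertices whose label contains $i$.

To sample from $\mu_\tau$, choose a uniform vertex of $G_T$ with label $\tau$ and report, for each $i\in\tau$, the component containing it. For $\sigma\subset\tau$, matched vertices with labels $\sigma$ and $\tau$ lie in the same component for every $i\in\sigma$. Hence $\mu$ is a local family.

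For a record $x$ and $t\le T$, the projection of $x_i$ lies in a unique component $x_i^t$ of the corresponding subgraph of $G_t$. Taking intersections as subgraphs, define
$$X_\tau^t=\bigcap_{i\in\tau}x_i^t,\qquad\mathcal K^t(x)=\{\tau:X_\tau^t\ne\emptyset\},$$
with $X_\emptyset^t=G_t$. These families have the following properties.

- Each is downward closed and contains all singletons.
- Each lies in $\mathcal W^\downarrow$, since every vertex of $X_\tau^t$ has a label containing $\tau$.
- $\mathcal K^{t+1}(x)\subseteq\mathcal K^t(x)$, by projection.
- The condition $\tau\in\mathcal K^t(x)$ depends only on $x_\tau$, and it holds whenever $\mu_\tau(x_\tau)>0$.

**Lemma 2.** *If $\mathcal K^{t+k-1}(x)=\mathcal K^t(x)$, then this family is acyclic.*

*Proof.* Call the family $\mathcal K$. It is the same at all levels from $t$ to $t+k-1$. Let $H$ be the graph of its two-element sets. We use the same name for a vertex and its projections.

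*$H$ is chordal.* Suppose $i_1,\dots,i_m$ is an induced cycle with $m\ge4$. At level $t+1$, choose a vertex of $X_{\{i_1,i_2\}}$ and a vertex of $X_{\{i_1,i_m\}}$. They are joined by a walk in $x_{i_1}^{t+1}$, and also by a walk in $\bigcup_{j\ge2}x_{i_j}^{t+1}$. By (W1), their projections are joined in $x_{i_1}^t\cap\bigcup_{j\ge2}x_{i_j}^t$.

The cycle is induced, so this walk lies in $x_{i_2}^t\cup x_{i_m}^t$. By (W2), $\{i_2,i_m\}\in\mathcal K$. This is a chord, a contradiction.

*Intersections become connected.* We claim that any two vertices of $X_\tau^s$, for $1\le|\tau|\le s+1$, project to vertices joined in $X_\tau^{s-|\tau|+1}$. This is clear for $|\tau|=1$. For $\tau=\tau'\cup\{i\}$, induction gives a walk in $X_{\tau'}$ at level $s-|\tau'|+1$. At that level there is also a walk in the connected subgraph for $i$. Applying (W1) proves the claim.

*Every clique of $H$ is in $\mathcal K$.* Otherwise let $\sigma$ be a minimal clique outside $\mathcal K$, so that $3\le|\sigma|\le k+1$. Choose distinct $h,i,j\in\sigma$. At level $t+k-1$ choose
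$$v_h\in X_{\sigma\setminus\{h\}},\qquad v_i\in X_{\sigma\setminus\{i\}},\qquad v_j\in X_{\sigma\setminus\{j\}}.$$
Apply the claim to the three sets of size $|\sigma|-2\le k-1$, projecting further if needed. At level $t+1$ we obtain walks

- from $v_i$ to $v_j$ in $X^{t+1}_{\sigma\setminus\{i,j\}}$,
- from $v_i$ to $v_h$ in $X^{t+1}_{\sigma\setminus\{h,i\}}\subseteq x_j^{t+1}$,
- from $v_h$ to $v_j$ in $X^{t+1}_{\sigma\setminus\{h,j\}}\subseteq x_i^{t+1}$.

Apply (W1) to the first walk and the concatenation of the other two. This gives a walk in $X^t_{\sigma\setminus\{i,j\}}\cap(x_j^t\cup x_i^t)$ that starts in $x_j^t$ and ends in $x_i^t$. By (W2) it meets $X_\sigma^t$, contradicting $\sigma\notin\mathcal K$. ∎

**Proof of Proposition 1.** For each $x$, the chain $\mathcal K^0(x)\supseteq\dots\supseteq\mathcal K^T(x)$ has at most $|\mathcal W^\downarrow|$ strict inclusions. By Lemma 2, all but at most $(k-1)(|\mathcal W^\downarrow|+1)$ of its members are acyclic. Therefore
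$$f(x)=\frac1T\sum_{t=1}^T\ \sum_{\tau\in\mathcal W^\downarrow}y_\tau\,\mathbb I[\tau\in\mathcal K^t(x)]$$
satisfies $\|f\|_\infty\le1+O(1/T)$, with a constant depending only on $\mathcal W$ and $y$.

Each indicator is a function of $x_\tau$ that equals one on the support of $\mu_\tau$. Every lift $p$ thus has $\langle f,p\rangle=\sum_\tau y_\tau$. It follows that $\|p\|_1\ge|\sum_\tau y_\tau|/(1+O(1/T))$. Let $T\to\infty$. ∎

**Completion of the proof of Theorem 1.** Apply Proposition 1 with twice the dual weights on $\mathcal W$, weight $-1$ on $\emptyset$, and weight zero elsewhere. Every acyclic family has total weight in $[-1,1]$, so $1+2\nu\ge2a-1$.

A cycle on $d$ attributes has $a=d/(d-1)$, so the upper bound is $1/(d-2)$. For the matching lower bound take $\mathcal X_i=\mathbb Z_n$. Put $e_i=x_{i+1}-x_i$ for $i<d$ and $e_d=x_1-x_d-1$. Let the $i$th edge marginal be uniform on $\{e_i=0\}$.

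Let $\phi_i\in(0,1)$ be the fractional part of $(e_i+1/d)/n$. Since $\sum_ie_i\equiv-1\pmod n$, the sum $\sum_i\phi_i$ is an integer between $1$ and $d-1$. Hence $f=d-2\sum_i\phi_i$ has $|f|\le d-2$, while $\langle f,p\rangle=d-2/n$ for every lift. Letting $n\to\infty$ gives $1+2\nu\ge d/(d-2)$. ∎

## C Proofs for Sections 4.1 and 4.2

**Proof of Theorem 2.** For $C\subset[d]$, let $\mathcal A_C$ consist of all subsets of the sets $C\cup\{j\}$. This family is acyclic when $|C|\le k-1$. Giving weight $1/k$ to each $\mathcal A_C$ with $|C|=k-1$ yields a cover.

In any acyclic family, a $k$-set is determined by its last vertex, which cannot be among the first $k-1$. So $a\ge\binom dk/(d-k+1)=\frac1k\binom d{k-1}$, and the cover is optimal.

*Upper bound.* Put
$$q=\frac1k\sum_{|C|=k-1}\ \prod_{i\in C}(I-U_i)\,p_{\mathcal A_C},\qquad\text{so that}\quad\|q\|_1\le\frac{2^{k-1}}k\binom d{k-1}.$$
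For $|\tau|\le k$, the term for $C$ has $\tau$-residual $\alpha_\tau$ if $C\subseteq\tau$ and zero otherwise. Hence $R_\tau q$ equals $\alpha_\tau$ for $|\tau|=k$, equals $\alpha_\tau/k$ for $|\tau|=k-1$, and vanishes for smaller $\tau$.

The remaining residuals are supported on sets of size at most $k-1$. These sets are covered by the families $\mathcal A_C$ with $|C|=k-2$, each given weight one. Run Algorithm 1 on these families, multiplying $c_\tau$ by $1-1/k$ when $|\tau|=k-1$. By Lemma 1, the output supplies exactly the missing residuals and has zero residual on every $k$-set. Adding it to $q$ gives a lift of norm at most
$$\frac{2^{k-1}}k\binom d{k-1}+1+B_k\binom d{k-2}.$$

*Lower bound.* Grouping cliques by their last vertex shows that every acyclic $\mathcal A$ satisfies
$$\sum_{\emptyset\ne\tau\in\mathcal A}(-2)^{|\tau|-1}=\sum_{v=1}^d\ \sum_{S\subseteq\operatorname{pa}(v)}(-2)^{|S|}=\sum_{v=1}^d(-1)^{|\operatorname{pa}(v)|}\in[-d,d].$$
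Proposition 1 with $y_\emptyset=0$ and $y_\tau=(-2)^{|\tau|-1}/d$ gives
$$1+2\nu\ge\frac1d\Big|\sum_{j=1}^k\binom dj(-2)^{j-1}\Big|.$$
Both bounds on $1+2\nu$ equal $(1+O(1/d))\,2^{k-1}d^{k-1}/k!$.

*Pairs.* Theorem 1 gives $\nu\ge d/2-1$. Let $U_i'$ resample attribute $i$ from $\mu_i$, and set
$$p=\bigotimes_i\mu_i+\frac12\sum_i(I-U_i')\,p_{\mathcal A_{\{i\}}}.$$
The $i$th summand has marginal $\mu_{ij}-\mu_i\otimes\mu_j$ on each pair $\{i,j\}$, and zero marginal on pairs avoiding $i$. So $p$ is a lift, and $\operatorname{neg}(p)\le d/2$. ∎

**Proof of Corollary 1.** Take $T$ large in Appendix B. Each chain then has an acyclic member, which contains $\mathcal K^T(x)$. With the dual weights,
$$f(x)=\sum_{\gamma\in\mathcal W} y_\gamma\,\mathbb I[\gamma\in\mathcal K^T(x)]$$
lies in $[0,1]$. Every admissible $p$ therefore satisfies $a(1-\eta)\le\langle f,p\rangle\le1+\operatorname{neg}(p)$.

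For the upper bound, the distribution $p_0$ of Appendix A satisfies $M_\gamma p_0\ge\mu_\gamma/a$ for any value of $a$. Its error is thus at most $1-1/a$, which settles the case $g=0$. Otherwise let $p$ be an optimal lift and put $\lambda=g/(a-1)$. Then $(1-\lambda)p_0+\lambda p$ has error at most $(1-\lambda)(1-1/a)=\eta$ and negative mass at most $\lambda\nu\le k^212^kg$. ∎

**Proof of Proposition 2.** Let $m=|\mathcal W^\downarrow|$ and $r=2^{k-1}$. Choose a prime $\ell\in[m^2,2m^2]$ and take $\mathcal X_i=\mathbb F_\ell^r$.

Give each $\tau\in\mathcal W^\downarrow$ with $|\tau|\ge2$ a distinct Vandermonde vector $v_\tau\in\mathbb F_\ell^r$, so that any $r$ of these vectors are independent. Associate with $\tau$ the equation
$$\sum_{i\in\tau}\langle v_\tau,x_i\rangle=b_\tau.$$
Let $\mu_\gamma$ be uniform on the solutions of all equations with $\tau\subseteq\gamma$. Adding an attribute $i$ adds fewer than $r$ equations, and these are independent in $x_i$. Every solution therefore has the same positive number of extensions, so $\mu$ is a local family.

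Choose the $b_\tau$ independently and uniformly. A fixed assignment to $s$ attributes satisfies at least $(2r+4)s$ of the equations on those attributes with probability at most $(m/\ell)^{(2r+4)s}\le\ell^{-(r+2)s}$. There are at most $d^s\ell^{rs}\le\ell^{(r+1)s}$ such assignments. Since $\sum_{s\ge1}\ell^{-s}<1$, we can fix the $b_\tau$ so that this never happens.

For a record $x$, let $\mathcal K=\{\tau:\mu_\tau(x_\tau)>0\}$. This downward closed family has at most $(2r+5)|S|$ non-empty members inside any $S\subseteq[d]$. Repeatedly removing an attribute of least degree gives an order in which each attribute is the last element of at most $J=k(2r+5)$ members.

We now use random shallow forests, in the spirit of [18]. Each attribute picks, independently and uniformly, a member of $\mathcal K$ in which it is last. Call $\{i_1<\dots<i_j\}$ *active* if each $i_h$ picked $\{i_1,\dots,i_h\}$. Every non-empty member of $\mathcal K$ is active with probability at least $J^{-k}$.

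The active sets are the root paths of a rooted forest. Its ancestor graph, with the remaining attributes isolated, is chordal and has all its cliques in $\mathcal K$. The active sets thus have dual weight at most one. Taking expectations gives
$$0\le f(x):=\sum_{\gamma\in\mathcal W}y_\gamma\,\mathbb I[\mu_\gamma(x_\gamma)>0]\le J^k.$$
Every lift then satisfies $a=\langle f,p\rangle\le J^k(1+\operatorname{neg}(p))$. ∎

## D Proof of Theorem 3

Neighboring datasets differ by adding or removing one record. We use two published results.

- **Signatures [19].** One-way functions imply a stateless signature scheme that is existentially unforgeable under chosen-message attack.
- **The PCP theorem as a Levin reduction (see [4]).** There are a constant $\beta\in(0,1)$ and three polynomial-time maps. The first sends a circuit $C$ to a 3-CNF formula $\varphi$. The second sends satisfying assignments of $C$ to satisfying assignments of $\varphi$. The third sends any assignment violating at most a $\beta$ fraction of the clauses of $\varphi$ to a satisfying assignment of $C$.

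**Records and tests.** Let $V$ be the set of clauses. Use labels in $[7]$ to name the satisfying assignments of each clause, with repetition if needed. Given a uniform clause $v$, draw a *probe* $w$. With probability $1/2$ the probe is blank, and otherwise it is a uniform variable of $v$. A label gives the probe a value, which is $0$ for the blank.

The attributes are the $d=|V|^t$ tuples $\mathbf v\in V^t$, each with domain $[7]^t$. A *test* starting at $\mathbf v$ draws a probe for each coordinate, and then draws $\mathbf v'$ from the conditional distribution of clauses given those probes. A record $x$ passes if $x_{\mathbf v}$ and $x_{\mathbf v'}$ give the probes the same values. A satisfying assignment of $\varphi$ yields a record that passes every test.

Put $\xi=(\beta/36)^2$. The next lemma is the argument of [17], written out to show that decoding is efficient.

**Lemma 3.** *Fix $t$. From a record that passes a test with uniform starting point with probability greater than $(1-\xi)^t$, one can compute a satisfying assignment of $C$ in polynomial time.*

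*Proof.* For $h:V\times[7]\to\mathbb R$, define
$$(Sh)(v)=\sum_\lambda h(v,\lambda),\qquad (Gh)(w,z)=\mathbb E_{v\mid w}\sum_{\lambda\text{ giving }w\text{ the value }z}h(v,\lambda).$$
Squared norms average over clauses or probes and sum over values. Jensen's inequality gives $\|Gh\|\le\|S|h|\|$.

Let $F(\mathbf v,\boldsymbol\lambda)=\mathbb I[x_{\mathbf v}=\boldsymbol\lambda]$. The passing probability is $\|G^{\otimes t}F\|^2$, while $\|S^{\otimes t}F\|^2=1$. Replace $S$ by $G$ one coordinate at a time. At some coordinate $j$, the new squared norm exceeds $1-\xi$ times the old one.

These two squared norms are sums of $\|Gh\|^2$ and $\|Sh\|^2$ with the same non-negative weights, where $h$ ranges over the coordinate-$j$ fibers of $(G^{\otimes(j-1)}\otimes I\otimes S^{\otimes(t-j)})F$. There are polynomially many fibers, so we can find $h\ge0$ with $\|Gh\|^2>(1-\xi)\|Sh\|^2$.

Scale $h$ so that $H=Sh$ has norm one. The blank probe contributes $\frac12(\mathbb EH)^2$ to $\|Gh\|^2$, and the other probes contribute at most $\frac12$. Hence $\mathbb EH\ge1-2\xi$ and $\|H-1\|\le2\sqrt\xi$.

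Let $\bar h(v,\cdot)=h(v,\cdot)/H(v)$, taking any distribution where $H(v)=0$. Since $S|h-\bar h|=|H-1|$, we get
$$\|G\bar h\|\ge\sqrt{1-\xi}-2\sqrt\xi\ge1-3\sqrt\xi.$$

Assign each probe its more likely value under the distribution $(G\bar h)(w,\cdot)$. A label drawn from $\bar h$ agrees with this assignment on a random probe with probability at least $\|G\bar h\|^2\ge1-6\sqrt\xi$. On a violated clause it disagrees with probability at least $1/6$. At most a $36\sqrt\xi=\beta$ fraction of the clauses is therefore violated, and the PCP decoder applies. ∎

**The workload.** Choose an integer $b$ with $(1-\xi)^{b/2}\le1/14$. Let $t$ be least with $(1-\xi)^{t/2}\le1/(e\Delta)$, so that the domain size $7^t$ is $\Delta^{O(1)}$.

Draw $\Delta$ independent tests starting at each attribute, and let $\mathcal W$ consist of their attribute sets. Its graph is a union of $\Delta$ graphs of out-degree at most one. Each of these is a union of two forests, so $a(\mathcal W)\le2\Delta$.

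Fix a record with passing probability at most $(1-\xi)^t$. The number of sampled tests it passes is a sum of independent indicators with mean at most $\Delta d(1-\xi)^t$. This number reaches $bd$ with probability at most
$$\big(e\Delta(1-\xi)^t/b\big)^{bd}\le(1-\xi)^{tbd/2}\le14^{-td}.$$
There are $7^{td}$ records. Except with probability $2^{-td}$, Lemma 3 therefore decodes every record that passes at least $bd$ sampled tests.

**The dataset.** Generate signing keys with security parameter $\kappa$, and let $C$ verify message–signature pairs. Repeating all clauses equally if necessary, assume $d\ge\kappa$. Sign $N$ independent uniform $\kappa$-bit messages and encode each pair as a record. These records pass every test.

Suppose the mechanism succeeds. Each sampled test is a sum of cells of a workload marginal and has true answer one, so its answer on $p$ is at least $1/2$. Summing over the tests gives
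$$\sum_xp(x)\cdot\#\{\text{sampled tests passed by }x\}\ge\Delta d/2.$$
Since $\|p\|_1\le\Delta/(2b)$, some listed record passes at least $bd$ tests. Decode the first such record to a valid message–signature pair. The whole experiment runs in polynomial time. By unforgeability, the decoded message is one of the $N$ signed messages with probability at least $2/3-o(1)$.

If record $j$ is removed, the decoded message is independent of message $j$ and equals it with probability at most $2^{-\kappa}$. By differential privacy, with record $j$ present this probability is at most $e2^{-\kappa}+\frac1{10N}$. Summing over $j$ gives at most $1/10+o(1)$, a contradiction. ∎
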